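# ANTENNA: Tight Margin Bounds on the Training Error of Edge-Private Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph convolutional networks (GCNs) trained on sensitive links are commonly protected with edge differential privacy (DP). The recent method GCON shows that one edge moves the propagated features by a total of at most Ψ, a quantity at most linear in the depth, and calibrates its noise to Ψ. This leaves open how accurate the trained classifier is, and how accurate any edge-private classifier can be.

We answer the second question for the training error of two-class problems on $n$ nodes whose propagated features are separable with a small margin γ. We assume $\epsilon<1$, $\delta\le1/n$ and restart probability at most 0.9. The feature dimension is unrestricted, and the released model may be any rule that labels a node from the edges and features of its connected component. The minimax number of errors is $\Theta(\mu\ln(1+n/\mu))$. Here $\mu=1/(\epsilon\gamma^2)$ for one hop, but $\mu=\Psi/(\epsilon\gamma^3)$ for two or more hops without a degree bound. For personalized PageRank with maximum degree $k\ge3$, we obtain $\mu=\Psi/(\epsilon\gamma^{2+\kappa})$ for an explicit $\kappa\in(0,1)$. The lower bounds come from ANTENNA, a family of perfectly homophilous forests. We also show that the private optimization step of GCON, with its logistic loss, can require order $\Psi/(\epsilon\gamma^5)$ nodes to reach a small constant error rate.

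## I. Introduction

In node classification, the attributes of users are often public while the links between them are confidential. A GCN mixes attributes along links, so its parameters can reveal which links exist. Edge DP limits this leakage by requiring that no single edge noticeably changes the distribution of the released model.

GCON, by Wei et al. [1], achieves edge DP by fitting a linear classifier to propagated features under a perturbed objective. With $m$ propagation steps and maximum degree $k$, one edge can affect on the order of $k^{m-1}$ nodes. The key observation of [1] is that the features of these nodes move by only $\Psi\le2m$ in total. This suggests that an edge costs about as much as Ψ ordinary records. This paper shows that it can cost far more, and determines how much.

**Challenges.** A prediction flips once a feature moves by roughly the margin γ. A total movement of Ψ could therefore flip $\Psi/\gamma$ predictions. Turning this count into a lower bound requires graphs that spread the movement evenly, together with an argument that applies to nonlinear models. Under a degree bound, one must also find out which graphs spread the influence of an edge most widely.

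**Limitations of existing results.** The theory in [1] concerns privacy, and accuracy is evaluated experimentally. Examples showing that a sensitivity bound is tight [2], [3] constrain the mechanisms that use that bound, but they do not constrain other learners. For tabular data, $\tilde O(1/(\epsilon\gamma^2))$ errors are achievable [4]–[6], but these results assume that neighboring datasets differ in one feature vector. *How many errors does edge privacy force when the propagated features are well separated?*

**Our contributions.** We determine this number up to constant factors. Our results concern training error on two-class problems, for the models and parameter ranges of Section III.

Firstly, without a degree bound and for every $m\ge2$, the optimum is $\Theta(\mu\ln(1+n/\mu))$ with $\mu=\Psi/(\epsilon\gamma^3)$. For $m=1$, the same formula holds with $\mu=1/(\epsilon\gamma^2)$. Hence the factor Ψ cannot be removed, and the second hop costs an additional factor $1/\gamma$.

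Secondly, we settle two bounded-degree cases. For personalized PageRank, the exponent of $1/\gamma$ is an explicit number strictly between 2 and 3. For fixed depth $m$, an edge costs as much as $\min\{k^{m-1},1/\gamma\}$ records, up to factors depending on $m$.

Thirdly, we attain these bounds with a pure DP algorithm, for which we do not claim efficiency. A second algorithm solves one convex program, outputs a linear model, and loses a factor $O(\sqrt{\ln(2/\delta)})$.

Lastly, we analyze the private optimization step of GCON with its logistic loss. However it is regularized, it can require order $\Psi/(\epsilon\gamma^5)$ nodes to reach a small constant error rate, where order $\Psi/(\epsilon\gamma^3)$ suffices.

Sections II and III give the background and the problem. Section IV presents the construction and the algorithms, and Section V states their guarantees. Section VI evaluates the exponent numerically, Section VII discusses related work, and Section VIII concludes. The proofs are in the appendix.

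## II. Preliminaries

### A. SGC and PPNP

Let $G$ be a simple undirected graph on $n$ nodes, with adjacency matrix $A$ and degrees $k_i$. Put $D_i=k_i+1$, $D=\mathrm{diag}(D_i)$ and $P=D^{-1}(A+I)$. For a restart probability α and a depth $m$, GCON uses the propagation matrix

$$R=\alpha\sum_{t=0}^{m-1}(1-\alpha)^tP^t+(1-\alpha)^mP^m .$$

The case $\alpha=0$ is simple graph convolution (SGC) [7]. The case $m=\infty$ is personalized PageRank (PPR), $R=\alpha(I-(1-\alpha)P)^{-1}$, as used in PPNP [8].

Equivalently, row $i$ of $R$ is the law of a random walk with transition matrix $P$, started at $i$ and stopped after $S$ steps. Here $S\le m$ is independent of the walk, and $\Pr[S\ge t]=(1-\alpha)^t$ for $t\le m$.

Each node has a unit feature vector $x_i\in\mathbb R^d$ and a propagated feature $z_i=\sum_jR_{ij}x_j$. The sensitivity bound of [1, Lemma 2] is

$$\Psi=2\,\mathbb E[S]=2\sum_{t=1}^m(1-\alpha)^t .$$

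### B. Differential Privacy

Two graphs are *neighbors* if they differ in one edge. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-edge DP if $\Pr[\mathcal A(G)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(G')\in\mathcal O]+\delta$ for all neighbors $G,G'$ and all events $\mathcal O$, with features and labels held fixed. We use two standard facts [9].

*Group privacy.* If $G$ and $G'$ differ in $q$ edges and $p$ takes values in $[0,1]$, then

$$\mathbb E\,p(\mathcal A(G'))\le e^{q\epsilon}\,\mathbb E\,p(\mathcal A(G))+qe^{q\epsilon}\delta .\tag{1}$$

*Gaussian mechanism.* For $\epsilon<1$, adding $\mathcal N(0,\sigma^2I)$ to a vector of $\ell_2$-sensitivity $s$ is $(\epsilon,\delta)$-DP if $\sigma\ge s\sqrt{2\ln(2/\delta)}/\epsilon$.

## III. Problem Setting

As in [1], the features and labels are public and the edges are private. Every node has a label $y_i\in\{\pm1\}$.

**Definition 1 (Margin).** A dataset has *margin γ* if some $\theta^*$ with $\|\theta^*\|_2\le1$ satisfies $y_i\langle\theta^*,z_i\rangle\ge\gamma$ for all $i$.

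**Definition 2 (Model).** A *model* is a possibly randomized rule that labels a node, given the edges and features of its connected component. The rule must be invariant under renaming the nodes.

This covers message-passing networks of any depth and width, feature encoders, concatenated hops, and both inference modes of GCON. It excludes rules that read node identifiers or labels at inference time. Some exclusion of this kind is necessary, because a table of the public labels has no training error.

Let $\mathcal E^*$ be the smallest worst-case expected number of misclassified nodes, over all $(\epsilon,\delta)$-edge DP algorithms that output a model. The worst case ranges over $n$-node datasets of any feature dimension, with margin γ and maximum degree at most $k$. Errors are counted by running the model on the true training graph. Privacy must hold on all graphs, whatever their margin or degrees.

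Throughout, we assume

$$n\ge100,\qquad 0<\epsilon<1,\qquad 0\le\delta\le\tfrac1n,\qquad 0\le\alpha\le0.9,\qquad 0<\gamma\le\tfrac{1-\alpha}{32}.\tag{2}$$

We also assume $3\le k\le\infty$ and $1\le m\le\infty$, with $\alpha>0$ when $m=\infty$.

## IV. ANTENNA

### A. High-Level Idea and Major Challenges

We call a tree an antenna if a single edge at its root carries a signal of strength $\Omega(\gamma)$ to all of its nodes. Attaching that edge can reverse the prediction on the entire tree. Three obstacles separate this idea from a tight bound.

**Challenge 1: defeating every model.** The argument cannot rely on linearity. The public labels must also reveal nothing about which classifier is correct.

**Challenge 2: combining many decisions.** About $\gamma^{-2}$ hidden decisions must share one separator of norm at most 1.

**Challenge 3: finding the largest antennas.** Under a degree bound, signals decay along long paths. We must show that no irregular or cyclic graph does substantially better than a regular tree.

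### B. Solution Overview

For Challenge 1, the same isolated tree appears with label $+1$ in one graph and with label $-1$ in a nearby graph. For Challenge 2, each decision receives its own coordinate, and only a sparse set of decisions departs from a common default. Hiding this set produces the logarithm in our bounds. For Challenge 3, we view PPR influence as a flow, and prove that every node other than the source absorbs at least the fraction that a node of the regular tree does.

### C. Detailed Construction

*1) Antennas.* Let $B$ be a tree with root $o$. Its *double* consists of $B$, a mirror copy $B'$, and a *bridge* joining their roots $o$ and $o'$. Start the walk at a node $i\in B$ of the double. Let τ be the first step that uses either the bridge or the self-loop at $o$, and put $\chi_i=\Pr_i[\tau\le S]$.

**Definition 3 (Antenna).** $B$ is an *antenna* if its double has maximum degree at most $k$ and $\chi_i\ge8\gamma$ for all $i\in B$.

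A single node is an antenna, since then $\chi_o=1-\alpha$.

*2) Public data.* Fix an antenna $B$ with $w$ nodes, and integers $t,N\ge1$ with $4twN\le n$. Take orthonormal vectors $e_*,e_0,e_1,\dots,e_N$ and put $\bar x_j=(e_0+e_j)/\sqrt2$.

For each group $j\in[N]$ and each sign $y\in\{\pm1\}$, create $t$ copies of the node set of the double. All nodes of such a copy have label $y$. Its $B$-side has feature $\bar x_j$, and its $B'$-side has feature $ye_*$. Any remaining nodes are isolated, with feature $e_*$ and label $+1$.

*3) Private edges.* For $J\subseteq[N]$, the graph $G_J$ contains all edges inside the copies of $B$ and $B'$. In a group $j\in J$, exactly the negative copies have their bridges. In a group $j\notin J$, exactly the positive copies have theirs.

Thus $G_J$ is a forest in which every edge joins equal labels, and the public data do not depend on $J$. An isolated copy of $B$ with feature $\bar x_j$ is positive exactly when $j\in J$.

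### D. The Matching Algorithms

The effect of an edge on one prediction saturates once the feature has moved by γ. We therefore truncate the sensitivity.

**Definition 4 (Truncated sensitivity).** For neighbors with propagation matrices $R$ and $R'$, let $\Delta_i=\sum_j|R_{ij}-R'_{ij}|$. Define

$$\Psi_\gamma=\sup\sum_i\min\{1,\Delta_i/\gamma\},$$

where the supremum is over neighbors of maximum degree at most $k$.

Both algorithms take a public bound $U\ge\Psi_\gamma$, and set $\bar\mu=U/(\epsilon\gamma^2)$ and $L=\ln(1+n/\bar\mu)$. They first apply the projection of Blocki et al. [10]: under a fixed order on node pairs, an edge is kept if it is among the first $k$ edges at both of its endpoints. The matrix $R$ and the vectors $z_i$ are then computed on the projected graph.

**Algorithm 1 (pure DP).**

1. Let $f_\theta(i)=\sum_jR_{ij}\,\mathrm{clip}(\langle\theta,x_j\rangle)$, where clip is the projection onto $[-1,1]$.
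2. Let $F(\theta)=\sum_i\min\{1,\max\{0,\,1-2y_if_\theta(i)/\gamma\}\}$.
3. Sample θ with density proportional to $\exp\big(-\frac{\epsilon}{12U}F(\theta)-\frac{8L}{\gamma^2}\|\theta\|_2^2\big)$.
4. Release θ. The model propagates the clipped scores on its input graph and takes the sign.

**Algorithm 2 (convex, for $\delta>0$).**

1. Let φ be the smoothed hinge loss with $\varphi(1)=0$ and $\varphi'(s)=-\min\{1,\max\{0,1-s\}\}$.
2. Set $\Lambda=24\bar\mu\sqrt{L\ln(2/\delta)}$.
3. Let $\hat\theta$ minimize $\sum_i\varphi(y_i\langle\theta,z_i\rangle/\gamma)+\frac\Lambda2\|\theta\|_2^2$ over $\|\theta\|_2\le1$.
4. Release $\theta=\hat\theta+\mathcal N(0,\frac{\gamma^2}{8L}I)$. The model predicts $\mathrm{sign}\langle\theta,z_i\rangle$ on its input graph.

## V. Analysis

For finite $k$ and $\alpha>0$, put $a=\alpha/(1-\alpha)$. The function $s\mapsto(1-s)(1/s-k+1)$ decreases strictly from ∞ to 0 on $(0,\frac1{k-1}]$. Define λ in this interval, and then κ, by

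$$(1-\lambda)\Big(\frac1\lambda-k+1\Big)=a(k+1),\qquad \kappa=\frac{\ln(k-1)}{\ln(1/\lambda)}\in(0,1).\tag{3}$$

The number λ is the factor by which PPR influence decays per edge on the infinite $k$-regular tree.

**Theorem 1.** *Under the assumptions of Section III,*

$$\mathcal E^*=\Theta\Big(\mu\ln\Big(1+\frac n\mu\Big)\Big),\qquad \mu=\frac{W}{\epsilon\gamma^2},$$

*in each of the following cases.*

| Case | Depth | Degree bound | $W$ | Hidden constants |
|---|---|---|---|---|
| (a) | $2\le m\le\infty$ | $k=\infty$ | $\Psi/\gamma$ | absolute |
| (b) | $m=\infty$ | $3\le k<\infty$ | $\Psi/\gamma^{\kappa}$ | absolute |
| (c) | $1\le m<\infty$ | $3\le k\le\infty$ | $\min\{k^{m-1},1/\gamma\}$, with $k^0=1$ | depend only on $m$ |

*Algorithm 1 attains the upper bound with $\delta=0$. The lower bound holds on forests in which every edge joins equal labels.*

**Remark.** In case (a), the factor $1/\gamma$ appears even in constant dimension. Lemma 1 below, with $r=1$ and $t=\lfloor1/\epsilon\rfloor$, uses $d\le11$. Together with Lemma 2, it forces $\Omega(\Psi/(\epsilon\gamma))$ errors for large $n$. On tabular data of constant dimension, the exponential mechanism over a $\gamma/2$-net makes only $O(\ln(1/\gamma)/\epsilon)$ errors.

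**Theorem 2.** *In each case of Theorem 1 with $\delta>0$, Algorithm 2, run with the value of $U$ in Lemma 4, is $(\epsilon,\delta)$-edge DP and makes $O(\sqrt{\ln(2/\delta)})\cdot\mathcal E^*$ errors in expectation.*

The next theorem concerns the private optimization step of GCON. We treat the given features as the output of its encoder.

**Theorem 3.** *Assume (2) and $\delta>0$. Let $n\le\Psi/(200\epsilon\gamma^5)$ be a multiple of $8\lfloor1/(2\gamma^2)\rfloor$. There is an edgeless dataset with margin γ and dimension $O(\gamma^{-2})$ on which GCON, with one propagation matrix and the MultiLabel Soft Margin (logistic) loss, makes at least $n/200$ errors in expectation. This holds for every regularization coefficient and every budget allocator $\omega\in(0,1)$.*

### A. Analysis Overview

The lower bound in Theorem 1 has two stages. The first converts an antenna into errors, and the second constructs large antennas.

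**Lemma 1.** *Suppose that an antenna with $w$ nodes exists. Let $t,r\ge1$ be integers with $r\le1/(16\gamma^2)$ and $12\,twr\,e^{2t\epsilon}\le n$. Then $\mathcal E^*\ge twr/3$.*

**Lemma 2.** *In each case of Theorem 1, there are $w^*\ge1$ with $w^*=\Omega(W)$, and $C_0=O(1)$, such that for every real $x\in[1,w^*]$ some antenna has between $x/C_0$ and $x$ nodes.*

The upper bounds also have two stages. The first applies to any value of the truncated sensitivity.

**Lemma 3.** *Algorithm 1 is $(\epsilon,0)$-edge DP, and Algorithm 2 is $(\epsilon,\delta)$-edge DP. On datasets with margin γ and maximum degree at most $k$, their expected numbers of errors are at most $98\bar\mu L$ and $\bar\mu L+96\bar\mu\sqrt{L\ln(2/\delta)}$, respectively.*

### B. Truncated Sensitivity

The second stage shows that no graph spreads the influence of an edge much further than our antennas do.

**Lemma 4.** *We have $\Psi_\gamma\le U$, where $U=W$ in case (a), $U=4800W$ in case (b), and $U=2mW$ in case (c).*

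Case (b) needs the most work. We prove that influence falls by at most a factor $1/\lambda$ across any edge, and that every node other than the source forwards at most a fraction $(k-1)\lambda$ of the flow it receives. Flow must therefore travel far to reach nodes of small influence, and most of it is absorbed on the way.

## VI. Numerical Values

We report no experiments. Table I evaluates (3) at the restart probabilities used in [1]. The exponent tends to 3 as $k\to\infty$ or $\alpha\to0$, and it is already well above 2 at degree 10.

**Table I. The optimal exponent $2+\kappa$ of $1/\gamma$ for PPR.**

| | $\alpha=0.2$ | $\alpha=0.4$ | $\alpha=0.6$ | $\alpha=0.8$ |
|---|---|---|---|---|
| $k=3$ | 2.56 | 2.42 | 2.32 | 2.24 |
| $k=10$ | 2.88 | 2.78 | 2.67 | 2.55 |
| $k=100$ | 2.95 | 2.90 | 2.83 | 2.74 |

## VII. Related Work

Edge-private graph networks have been obtained by perturbing aggregates [11] or the training objective [1]. Our setting and the quantity Ψ come from [1]. Zhang et al. [12] bound, in terms of a margin, how often a private subsampling procedure changes the predictions of a fixed one-layer GCN. Epasto et al. [2] and Wei, Chien and Li [3] study the private release of PPR vectors, and double stars appear in the sensitivity analysis of [3]. Gleich, Kloster and Nassar [13] prove localization bounds for PPR under assumptions on the degree sequence. Our application needs the exact exponent for a given maximum degree, which we derive in Appendices B and D.

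The closest learning results concern tabular data. Nguyen, Ullman and Zakynthinou [4] obtain the $\gamma^{-2}$ dependence and prove it optimal under pure DP. Extensions to nonseparable data appear in [5], [6]. To our knowledge, no earlier lower bound shows that edge privacy changes this exponent.

Several of our tools are borrowed. Algorithm 1 is an exponential mechanism [14], and its analysis uses the shifted Gaussian of PAC-Bayesian margin bounds [15]. Algorithm 2 is output perturbation [16], in the dimension-free and norm-constrained form of [17], [18]. Applying group privacy one coordinate at a time is a standard approach to lower bounds [18]. The new ingredients are the antenna construction, the sharp bound on truncated sensitivity, and the resulting rates.

## VIII. Conclusion

We have determined the minimax training error of edge-private two-class node classification under a margin condition, in the three cases of Theorem 1. For multi-hop propagation without a degree bound, the linear dependence on GCON's sensitivity Ψ is necessary. The margin dependence of its logistic optimization step can be improved from at least $\gamma^{-5}$ to $\gamma^{-3}$, and no further. Our upper bounds concern the training graph and use full propagation at inference time. Test error, multiple classes, and the sharp dependence on $m$ in case (c) remain open.

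## Appendix

For case (b), write $\nu=(k-1)\lambda=\lambda^{1-\kappa}<1$, and note that $\Psi=2/a$. Equation (3) can be rewritten in two ways:

$$\frac1\lambda+\nu=k+a(k+1),\qquad a(k+1)=\frac{(1-\lambda)(1-\nu)}{\lambda}.\tag{4}$$

Since $a\le9$, the first identity gives $1/\lambda\le10k+9\le(k-1)^6$. Since $\lambda<1/(k-1)$, the second gives $1-\nu\le a(k+1)/(k-2)$. Hence

$$\lambda\le\tfrac12,\qquad \nu\ge\tfrac1{20},\qquad \kappa\ge\tfrac16,\qquad 1-\nu\le4a.\tag{5}$$

### A. Proof of Lemma 1

Put $K=\lceil e^{2t\epsilon}\rceil$ and $N=r(K+1)$. Since $K+1\le3e^{2t\epsilon}$, we have $4twN\le n$, so the construction of Section IV-C applies.

**Margin.** For $|J|\le r$, let

$$\theta_J=\tfrac12e_*+\sqrt2\,\gamma\Big(2\sum_{j\in J}e_j-e_0\Big).$$

Then $\|\theta_J\|_2^2=\frac14+2\gamma^2(1+4|J|)\le1$. Moreover, $\langle\theta_J,\bar x_j\rangle$ equals γ for $j\in J$ and $-\gamma$ otherwise.

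A component without a bridge has constant features, so $z_i=x_i$ there. Its nodes have margin γ if it is a copy of $B$, and margin $1/2$ otherwise.

Now take a bridged copy with label $y$ in group $j$, and let $\eta_i=\sum_{l\in B'}R_{il}$. A walk started in $B$ stays in $B$ before step τ. Step τ takes it to $o$ or $o'$ with equal probability, and from then on its law is mirror symmetric. Hence $\eta_i=\chi_i/2\ge4\gamma$ for $i\in B$. By symmetry, the mirror image $i'$ has $\eta_{i'}=1-\chi_i/2\ge\frac12\ge4\gamma$. Every node of the copy has $z_i=(1-\eta_i)\bar x_j+\eta_iye_*$, and therefore

$$y\langle\theta_J,z_i\rangle\ge\eta_i/2-\gamma\ge\gamma .$$

Thus $G_J$ has margin γ.

**Errors.** For a model $\mathcal M$, let $p_j(\mathcal M)$ be the expected fraction of nodes that it labels $+1$ in an isolated copy of $B$ with features $\bar x_j$. By Definition 2, this number does not depend on the copy or on $J$. On $G_J$, the expected number of errors of $\mathcal M$ is at least

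$$tw\Big(\sum_{j\notin J}p_j(\mathcal M)+\sum_{j\in J}\big(1-p_j(\mathcal M)\big)\Big).\tag{6}$$

Let $\mathcal A$ be a private algorithm with worst-case error $\mathcal E$. Choose $J$ uniformly among the sets of size $r-1$. Then choose $j$ uniformly from its complement, which has at least $rK$ elements. Given the set $J\cup\{j\}$, the index $j$ is uniform in it. Averaging (6) therefore gives

$$\mathbb E\,p_j(\mathcal A(G_J))\le\frac{\mathcal E}{twrK},\qquad \mathbb E\,p_j(\mathcal A(G_{J\cup\{j\}}))\ge1-\frac{\mathcal E}{twr}.$$

The two graphs differ in $2t$ edges, and $2te^{2t\epsilon}\delta\le1/6$ because $\delta\le1/n$. By (1),

$$1-\frac{\mathcal E}{twr}\le\frac{\mathcal E}{twr}+\frac16 .$$

Hence $\mathcal E\ge twr/3$. ∎

### B. Proof of Lemma 2

**Case (a).** Let $h=\max\{1,\lfloor\min\{m/2,1/(4\alpha)\}\rfloor\}$. Then $2h\le m$ and $\Psi\le2\min\{m,1/\alpha\}\le16h$. Put $p=\Pr[S\ge2h]=(1-\alpha)^{2h}$. If $h=1$, then $p\ge1/100$. If $h\ge2$, then $p\ge1-2h\alpha\ge1/2$.

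Let $B$ be a star with $w\ge2$ nodes, rooted at its center. From any node of $B$, the walk triggers τ within two steps with probability at least $\frac12\cdot\frac2{w+1}$. Hence $\Pr_i[\tau>2h]\le(1+1/w)^{-h}\le w/(w+h)$, and

$$\chi_i\ge\frac{ph}{w+h}.$$

Set $w^*=\max\{1,h/(1600\gamma)\}=\Omega(\Psi/\gamma)$, and suppose that $2\le w\le w^*$. If $w\ge h$, then $\chi_i\ge h/(200w)\ge8\gamma$. If $w<h$, then $\chi_i\ge p/2\ge1/4\ge8\gamma$. So every integer size up to $w^*$ occurs, and we may take $C_0=2$.

**Case (b).** Let the root of $B$ have $b\in\{1,\dots,k-1\}$ children, let every other internal node have $k-1$ children, and let all leaves have depth $H\ge1$. There are $\ell=b(k-1)^{H-1}$ leaves, and the number of nodes satisfies $\ell\le w\le2\ell$.

Here $\chi_i=\mathbb E_i(1-\alpha)^\tau$ depends only on the height of $i$ above the leaves. Write $\chi_0,\dots,\chi_H$ for its values. The smallest is $\chi_0$, because a walk from a leaf visits every ancestor before step τ. Conditioning on the first step, and using $1/(1-\alpha)=1+a$ and (4), we get

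$$\chi_1=(1+2a)\chi_0,$$

$$\chi_{l+1}-\nu\chi_l=\lambda^{-1}(\chi_l-\nu\chi_{l-1})\qquad(1\le l<H),$$

$$(1+a)(b+2)\chi_H=2+b\chi_{H-1}.$$

The first two equations and (5) give, for $0\le l<H$,

$$\chi_{l+1}-\chi_l\le\chi_{l+1}-\nu\chi_l=\lambda^{-l}(1+2a-\nu)\chi_0\le6a\lambda^{-l}\chi_0 .$$

Put $Q=\lambda^{1-H}\ge1$. Summing over $l$ yields $\chi_H\le(1+12aQ)\chi_0\le109Q\chi_0$. The third equation now gives

$$1=\chi_H+\frac b2(\chi_H-\chi_{H-1})+\frac{a(b+2)}2\chi_H\le(1+180\,abQ)\chi_0 .$$

We have $bQ=b(k-1)^{(H-1)/\kappa}\le\ell^{1/\kappa}\le w^{1/\kappa}$. If $w\le(3000a\gamma)^{-\kappa}$, it follows that $1/\chi_0\le1+0.06/\gamma\le1/(8\gamma)$, so $B$ is an antenna.

Set $w^*=\max\{1,(3000a\gamma)^{-\kappa}\}$. The possible values of ℓ start at 1, and consecutive values have ratio at most 2. For $x\ge2$ we can therefore choose $\ell\in[x/4,x/2]$. For $x<2$ we use a single node. Thus $C_0=4$.

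Finally, $w^*\ge a^{1-\kappa}W/6000$, so it remains to bound $a^{1-\kappa}$ from below. If $a\ge1/8$, then $a^{1-\kappa}\ge1/8$. If $a<1/8$, then (5) gives $\nu\ge1/2$ and

$$1-\kappa=\frac{\ln(1/\nu)}{\ln(1/\lambda)}\le\frac{8a}{\ln2}\le12a .$$

In that case $a^{1-\kappa}\ge a^{12a}\ge e^{-12/e}$.

**Case (c).** For $m=1$, take $w^*=1$. For $m\ge2$, set

$$w^*=\max\big\{1,\ \min\{(k-1)^{m-1},\,30^{-m}/(8\gamma)\}\big\}.$$

For $x<m$, use a single node. For $m\le x\le w^*$, let $b=\lfloor(x/m)^{1/(m-1)}\rfloor\in[1,k-1]$, and take the complete $b$-ary tree of depth $m-1$. Its size lies between $b^{m-1}$ and $mb^{m-1}$, and hence between $x/(m2^m)$ and $x$.

From any node, the walk climbs directly to the root and then triggers τ with probability at least $(b+2)^{1-m}$. This takes at most $m$ steps, and $\Pr[S=m]\ge10^{-m}$. Hence $\chi_i\ge30^{-m}/x\ge8\gamma$, and we may take $C_0=m2^m$. ∎

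### C. Proof of Lemma 3

**Projection.** The projection fixes every graph of maximum degree at most $k$. Adding an edge to its input removes at most two edges from its output, one at each endpoint, and adds at most one. Performing the removals first keeps all degrees at most $k$. The projections of any two neighbors therefore satisfy

$$\sum_i\min\{1,\Delta_i/\gamma\}\le3U.\tag{7}$$

**Algorithm 1.** Each score $f_\theta(i)$ changes by at most $\Delta_i$. By (7), $F(\theta)$ changes by at most $6U$ for every θ. The unnormalized density and its integral each change by a factor at most $e^{\epsilon/2}$, which proves privacy.

For accuracy, put $\sigma^2=\gamma^2/(16L)$ and $\beta=\epsilon/(12U)$. Let $\pi=\mathcal N(0,\sigma^2I)$ and $\pi^*=\mathcal N(\theta^*,\sigma^2I)$, and let $\hat\pi\propto e^{-\beta F}\pi$ be the output law. Nonnegativity of the KL divergence and Jensen's inequality give

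$$\beta\,\mathbb E_{\hat\pi}F\le\beta\,\mathbb E_{\hat\pi}F+\mathrm{KL}(\hat\pi\|\pi)=-\ln\mathbb E_\pi e^{-\beta F}\le\beta\,\mathbb E_{\pi^*}F+\mathrm{KL}(\pi^*\|\pi).$$

The last divergence is at most $1/(2\sigma^2)=8L/\gamma^2$.

Under $\pi^*$, write $\theta=\theta^*+\xi$. Since $|\langle\theta^*,x_j\rangle|\le1$ and clipping is 1-Lipschitz,

$$|f_\theta(i)-\langle\theta^*,z_i\rangle|\le V_i:=\sum_jR_{ij}|\langle\xi,x_j\rangle|.$$

Each $\langle\xi,x_j\rangle$ has law $\mathcal N(0,\sigma^2)$, so convexity gives $\mathbb E\exp(V_i^2/(4\sigma^2))\le\sqrt2$. Hence $\Pr[V_i>\gamma/2]\le\sqrt2e^{-L}$. The $i$-th term of $F$ vanishes when $V_i\le\gamma/2$, so $\mathbb E_{\pi^*}F\le\sqrt2\,ne^{-L}$.

The inequality $s/(1+s)\le\ln(1+s)$, applied at $s=n/\bar\mu$, gives

$$ne^{-L}\le\bar\mu L.\tag{8}$$

The number of errors is at most $F$. Its expectation is thus at most $(\sqrt2+96)\bar\mu L$.

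**Algorithm 2.** The gradient of the $i$-th loss term is $\gamma^{-1}\varphi'(y_i\langle\theta,z_i\rangle/\gamma)\,y_iz_i$. The function $\varphi'$ is bounded by 1 and is 1-Lipschitz. Also, $\|z_i\|_2\le1$ and $\|z_i-z_i'\|_2\le\Delta_i$. On the unit ball, this gradient therefore changes by at most

$$\gamma^{-1}\min\{2,\ \Delta_i/\gamma+\Delta_i\}\le2\gamma^{-1}\min\{1,\Delta_i/\gamma\}.$$

Let $F_1,F_2$ be the objectives on two neighbors, with minimizers $\theta_1,\theta_2$. Strong convexity and the two first-order optimality conditions give

$$\Lambda\|\theta_2-\theta_1\|_2^2\le\langle\nabla F_1(\theta_2)-\nabla F_2(\theta_2),\,\theta_2-\theta_1\rangle .$$

By (7), the minimizer has sensitivity at most $6U/(\gamma\Lambda)$. Multiplying this by $\sqrt{2\ln(2/\delta)}/\epsilon$ gives $\gamma/\sqrt{8L}$, which proves privacy.

The objective at $\theta^*$ is at most $\Lambda/2$, and $\varphi\ge1/8$ on $(-\infty,1/2]$. Hence at most $4\Lambda$ nodes have $y_i\langle\hat\theta,z_i\rangle\le\gamma/2$. By the Gaussian tail bound, the noise causes an error at any other node with probability at most $e^{-L}$. The claim follows from (8). ∎

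### D. Proof of Lemma 4

Let $G'$ be obtained from $G$ by deleting the edge $uv$. All degrees refer to $G$. Only rows $u$ and $v$ of $P-P'$ are nonzero, and their $\ell_1$-norms are $2/D_u$ and $2/D_v$.

**Cases (a) and (c).** We need the entrywise form of [1, Lemma 2], and include its short proof. Every node in the component of $u$ has $D_i\ge2$. By reversibility,

$$\sum_i(P^s)_{iu}=D_u\sum_i(P^s)_{ui}/D_i\le D_u/2,$$

and likewise for $v$. Each summand in

$$P^t-P'^t=\sum_{s=0}^{t-1}P^s(P-P')P'^{\,t-1-s}$$

therefore has entrywise $\ell_1$-norm at most 2. Averaging over $t=S$ gives $\sum_i\Delta_i\le\Psi$, so $\Psi_\gamma\le\Psi/\gamma$.

For finite $m$, we also have $\Delta_i=0$ unless $i$ is within distance $m-1$ of $\{u,v\}$. There are at most $2\sum_{s<m}(k-1)^s\le2k^{m-1}$ such nodes. Since $\Psi\le2m$, both cases follow.

**Case (b).** Put $g^u_i=R_{iu}/(aD_u)$, and define $g^v$ similarly. The resolvent identity $R'-R=a^{-1}R(P'-P)R'$ gives

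$$\Delta_i\le2g^u_i+2g^v_i.\tag{9}$$

Write $g=g^u$. It is positive on the component of $u$ and zero elsewhere, so we restrict attention to that component. With the Laplacian $\mathcal L=D-A-I$, we have $R=a(aD+\mathcal L)^{-1}D$. Hence

$$aD_ig_i=\mathbf 1[i=u]+\sum_{j\sim i}(g_j-g_i).\tag{10}$$

*Step 1: $g_i\ge\lambda g_j$ whenever $i\sim j$.* Let $\rho\le1$ be the smallest ratio $g_i/g_j$ over ordered adjacent pairs, and let $(i,j)$ attain it. Every other neighbor $l$ of $i$ has $g_l\ge\rho g_i$. Dividing (10) by $g_i$ gives

$$a(k+1)\ge aD_i\ge\Big(\frac1\rho-1\Big)-(k-1)(1-\rho)=(1-\rho)\Big(\frac1\rho-k+1\Big).$$

If $\rho<\lambda$, the right side would exceed $a(k+1)$ by (3). So $\rho\ge\lambda$.

Applying this to (10) at $u$, and using (4), we obtain

$$1\le g_u\big(a(k+1)+k(1-\lambda)\big)=g_u(1/\lambda-\lambda).$$

In particular, $g_u\ge\lambda$.

*Step 2: every node other than $u$ absorbs a fixed fraction of its inflow.* Define

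$$I_i=\mathbf 1[i=u]+\sum_{j\sim i}(g_j-g_i)_+,\qquad O_i=\sum_{j\sim i}(g_i-g_j)_+ .$$

Equation (10) says that $I_i=O_i+aD_ig_i>0$. If $i\ne u$, then $i$ has a neighbor with a larger value of $g$. By Step 1, $O_i\le(k_i-1)(1-\lambda)g_i$. Using (4),

$$\frac{O_i}{aD_ig_i}\le\frac{(k_i-1)(1-\lambda)}{a(k_i+1)}\le\frac{(k-1)(1-\lambda)}{a(k+1)}=\frac\nu{1-\nu}.$$

Hence $O_i\le\nu I_i$ for all $i\ne u$.

*Step 3: little flow reaches nodes of small influence.* Start a particle at $u$. From node $i$, it moves to a neighbor $j$ with probability $(g_i-g_j)_+/I_i$, and it stops with the remaining probability. Its value of $g$ strictly decreases with each move. By induction in decreasing order of $g$, it visits $i$ with probability $I_i$. It therefore stops at $i$ with probability $aD_ig_i$.

By Step 1, after $h$ moves the particle is at a node with $g\ge\lambda^{h+1}$. By Step 2, for every real $h$, it makes at least $h$ moves with probability at most $\nu^{h-1}$. Stopping at a node with $g_i\le s$ requires at least $\log_\lambda s-1$ moves. So for all $s>0$,

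$$a\sum_{i:\,g_i\le s}g_i\le\sum_{i:\,g_i\le s}aD_ig_i\le\nu^{\log_\lambda s-2}=\nu^{-2}s^{1-\kappa}.$$

*Step 4: integration.* Since $\min\{1,g_i/\gamma\}=\int_\gamma^\infty g_i\,\mathbf 1[g_i\le s]\,s^{-2}\,ds$, we have

$$\sum_i\min\{1,g_i/\gamma\}\le\frac1{a\nu^2}\int_\gamma^\infty s^{-1-\kappa}\,ds=\frac{\gamma^{-\kappa}}{a\kappa\nu^2}.$$

The same bound holds for $g^v$. By (9) and (5),

$$\Psi_\gamma\le\frac{4\gamma^{-\kappa}}{a\kappa\nu^2}\le4800\,\Psi\gamma^{-\kappa}.\qquad∎$$

### E. Proofs of Theorems 1 and 2

The function $\Phi(n,\mu)=\mu\ln(1+n/\mu)$ is increasing in both arguments and homogeneous of degree one. Changing either argument by a constant factor thus changes Φ by at most a constant factor. The upper bound in Theorem 1 now follows from Lemmas 3 and 4.

For the lower bound, put $n'=n/100\ge1$, $r^*=1/(16\gamma^2)$ and $\mu_0=w^*r^*/\epsilon=\Omega(\mu)$. We choose real numbers $t_0,w_0,r_0\ge1$ as follows.

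**Case (i): $n'\le\mu_0$.** By continuity, we can choose $t_0\le1/\epsilon$, $w_0\le w^*$ and $r_0\le r^*$ with product $n'$.

**Case (ii): $n'>\mu_0$.** Put $x=n'/\mu_0$, and take $w_0=w^*$, $r_0=r^*$ and $t_0=(1+\frac13\ln x)/\epsilon$. Note that $\frac13\ln(1+x)\le1+\frac13\ln x\le x^{1/3}$ and $e^{2t_0\epsilon}=e^2x^{2/3}$.

In both cases,

$$12\,t_0w_0r_0\,e^{2t_0\epsilon}\le12e^2n'\le n,\qquad t_0w_0r_0\ge\tfrac13\Phi(n',\mu_0).$$

Take $t=\lfloor t_0\rfloor$, $r=\lfloor r_0\rfloor$, and an antenna of size $w\in[w_0/C_0,w_0]$ from Lemma 2. Lemma 1 gives

$$\mathcal E^*\ge\frac{\Phi(n',\mu_0)}{36C_0}=\Omega(\Phi(n,\mu)).$$

This proves Theorem 1.

For Theorem 2, suppose first that $n\ge\bar\mu$. Then $L\ge\ln2$, so the bound in Lemma 3 is $O(\sqrt{\ln(2/\delta)})\,\bar\mu L$. If $n<\bar\mu$, the trivial bound $n$ is already $O(\bar\mu L)$. By Theorem 1, $\bar\mu L=\Theta(\mathcal E^*)$. ∎

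### F. Proof of Theorem 3

**The output of GCON.** With two classes, GCON computes vectors $\theta_1,\theta_2$ and predicts the sign of $\langle v,z_i\rangle$, where $v=\theta_1-\theta_2$. Its noise vectors $b_1,b_2$ are independent and rotationally invariant, and their norms are Erlang with shape $d$ and rate β.

In the notation of [1, Theorem 1], we have $c=2$, $c_1=1/2$, $c_2=1/8$, $c_\theta\ge c_1/\Lambda$ and $\Lambda'\ge0$. Writing $\bar\Lambda=\Lambda+\Lambda'$ for the total regularization, the formula for β in that theorem gives

$$\beta\le\frac{\epsilon}{c\,c_2c_\theta\Psi}\le\frac{8\epsilon\bar\Lambda}{\Psi}.\tag{11}$$

For a one-hot target $Y\in\{0,1\}$, the loss has derivative $\frac12(\mathrm{sig}(s)-Y)$, where sig is the sigmoid. Subtracting the stationarity conditions for $\theta_1$ and $\theta_2$ gives

$$n\bar\Lambda v=\xi+\frac12\sum_i(y_i-q_i)z_i,\tag{12}$$

where $\xi=b_2-b_1$ and $q_i=\mathrm{sig}\langle\theta_1,z_i\rangle-\mathrm{sig}\langle\theta_2,z_i\rangle$. Note that $|q_i|\le\min\{1,|\langle v,z_i\rangle|/4\}$.

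**The dataset.** Let $N=\lfloor1/(2\gamma^2)\rfloor\ge0.49/\gamma^2$ and $d=N+2$. There are no edges, so $z_i=x_i$.

The first $n/2$ nodes are positive, and their features are spread evenly over $e_1,\dots,e_N$. Of the other nodes, $3n/8$ are positive and $n/8$ are negative. These have features $\zeta e_{N+1}+2\gamma y_ie_{N+2}$, where $\zeta=\sqrt{1-4\gamma^2}$. The vector $\gamma\sum_{j\le N}e_j+\frac12e_{N+2}$ certifies margin γ.

**Case (i): $\bar\Lambda\ge4\gamma^2$.** With probability $1/4$, we have $\xi_{N+1}\ge0\ge\xi_{N+2}$. On this event, (12) gives $v_{N+2}\le\gamma/\bar\Lambda$. Suppose that both classes in the second half are classified correctly. Then

$$\zeta|v_{N+1}|\le2\gamma v_{N+2}\le2\gamma^2/\bar\Lambda .$$

It follows that $|\langle v,z_i\rangle|\le1$, and so $|q_i|\le1/4$, on that half. Coordinate $N+1$ of (12) now gives

$$\zeta v_{N+1}\ge\frac{\zeta^2}{16\bar\Lambda}>\frac{2\gamma^2}{\bar\Lambda},$$

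a contradiction. Hence one of the two classes is misclassified, and the expected number of errors is at least $n/32$.

**Case (ii): $\bar\Lambda<4\gamma^2$.** Fix $j\le N$. By Chebyshev's inequality, $\|b_1\|_2\ge d/(2\beta)$ with probability at least $1/2$. The $j$-th coordinate of the independent direction $b_1/\|b_1\|_2$ has second moment $1/d$ and fourth moment at most $3/d^2$. By the Paley–Zygmund inequality and symmetry, it is at least $1/\sqrt{2d}$ with probability at least $1/24$. Finally, $b_{2,j}\le0$ with probability $1/2$.

With probability at least $1/96$, all three events occur. Then (11) and the bound on $n$ give

$$\xi_j\le-\frac{\sqrt d}{3\beta}<-\frac{\sqrt N\,\Psi}{96\,\epsilon\gamma^2}\le-\frac n{2N}.$$

By (12), $n\bar\Lambda v_j\le\xi_j+n/(2N)<0$, so every node with feature $e_j$ is misclassified. Summing over $j$, the expected number of errors is at least $n/192$. ∎
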